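\documentclass[reqno]{amsart}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\renewcommand{\tilde}{\widetilde}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Bessel martingales and Vandermonde determinants]{Martingales for Bessel processes of types A and B via Vandermonde determinants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Kornyik, Voit, and Woerner built martingales from elementary symmetric polynomials for the Bessel processes of types $A_{N-1}$ and $B_N$. For processes starting at the origin, they deduced that the expected characteristic polynomials are Hermite and Laguerre polynomials. We give a short proof of these results for the same parameters and starting points. It rests on one observation: the characteristic polynomial is the quotient of two Vandermonde determinants, and both of them are harmonic.
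\end{abstract}

\maketitle

\section{Introduction}

Bessel processes on Weyl chambers are the diffusions behind the Calogero--Moser--Sutherland models of $N$ repelling particles on the line; see \cite{CGY,R,RV}. We consider the root system $A_{N-1}$ with multiplicity $\beta>0$, and the root system $B_N$ with multiplicities $(\nu\beta,\beta)$, where $\nu\ge0$ and $\beta>0$. The state space $C_N$ is, respectively,
$$C_N^A=\{x\in\mathbb R^N:\ x_1\ge\dots\ge x_N\}
\quad\text{or}\quad C_N^B=\{x\in C_N^A:\ x_N\ge0\}.$$
The Weyl group $W$ consists of the permutations, respectively the signed permutations, of the coordinates. Put $r=1$ in type A and $r=2$ in type B, and let
$$V_N(x):=\prod_{i<j}(x_i^r-x_j^r),\qquad
b(x):=\begin{cases}
\nabla\ln V_N(x)&\text{in type A},\\
\nabla\ln V_N(x)+\nu\,(x_1^{-1},\dots,x_N^{-1})&\text{in type B}.
\end{cases}$$
The symbols $\nabla$, $\Delta$, $\partial_i$ always refer to $x$. The Bessel process $(X_t)_{t\ge0}$ is the Feller process on $C_N$, with continuous paths, whose generator acts as $\frac12\Delta+\beta\langle b,\nabla\rangle$ on smooth, compactly supported, $W$-invariant functions. On the boundary of $C_N$ this expression is understood by continuous extension.

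If $X_0=0$ and $t>0$, the density of $X_t$ on $C_N$ is proportional to
\begin{equation}\label{density}
e^{-\|x\|^2/(2t)}\,V_N(x)^{2\beta}
\qquad\text{or}\qquad
e^{-\|x\|^2/(2t)}\,V_N(x)^{2\beta}\prod_{i=1}^N x_i^{2\nu\beta}.
\end{equation}
This links the processes to the Hermite and Laguerre ensembles of random matrix theory with Dyson index $2\beta$; see \cite{DE}.

The renormalized process $\tilde X_t:=X_t/\sqrt\beta$ has the generator
\begin{equation}\label{generator}
\mathcal L=\frac1{2\beta}\Delta+\langle b,\nabla\rangle .
\end{equation}
Here we also admit $\beta=\infty$. In that case $\tilde X$ stands for any continuous path in $C_N$ which, for $t>0$, avoids the singularities of $b$ and solves $x'=b(x)$.

Let $e_0=1,e_1,\dots,e_N$ be the elementary symmetric polynomials, and write $x^r=(x_1^r,\dots,x_N^r)$. We are interested in the characteristic polynomial
\begin{equation}\label{charpol}
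P(x,y):=\prod_{i=1}^N(y^r-x_i^r)=\sum_{j=0}^N(-1)^j e_j(x^r)\,y^{r(N-j)} .
\end{equation}
Kornyik, Voit, and Woerner \cite{KVW} combined the $e_j(\tilde X_t^r)$ into explicit martingales, whose coefficients are free of $\beta$ in type A and involve only $\nu+1/(2\beta)$ in type B. They concluded that, for start in $0$, the expectation of $P(X_t,y)$ is given by a Hermite or Laguerre polynomial. These are their Propositions 2.3 and 3.3 and Corollaries 2.4, 2.6, 3.4, and 3.7. Their proof combines It\^o's formula with five identities for elementary symmetric polynomials in subsets of the variables. It is carried out for parameters which keep the process off the boundary, and then extended by analytic continuation. The expectations are evaluated by passing to $\beta=\infty$, where Stieltjes' description of the zeros of the classical orthogonal polynomials solves the ODE.

The work closest to ours is Voit \cite{V}. For $\beta=\infty$, Theorems 2.12 and 3.10 there show that $P(\tilde X_t,y)$ solves an inverse heat equation; the passage to finite $\beta$ relies on \cite{KVW}. The expectations can also be reached in other ways. For start in $0$ they follow from Aomoto's integral \cite{A} or from tridiagonal matrix models \cite[Theorem 4.1]{DE}; see \cite{DG,FG} for the classical ensembles. For general starting points they are contained in dualities which Desrosiers \cite{De} and Forrester \cite{F} proved with the Dunkl transform and with Jack polynomials.

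We prove all six statements of \cite{KVW} by regarding $y$ as one more particle:
\begin{equation}\label{quotient}
V_{N+1}(y,x_1,\dots,x_N)=P(x,y)\,V_N(x).
\end{equation}
Both Vandermonde determinants are harmonic for degree reasons. The product rule then gives $\mathcal LP=-GP$ with an operator $G$ in the single variable $y$. The martingales are, up to sign, the coefficients of $e^{tG}P$, and the Hermite and Laguerre polynomials appear directly as $e^{-tG}y^{rN}$. We never expand the singular pair interaction, and \eqref{charpol} is the only property of the $e_j$ that we use. Results on hitting the boundary, analytic continuation, the comparison with $\beta=\infty$, and Stieltjes' theorem are not needed.

Only this route is offered as new. The harmonicity of $V_N$ is classical, and it underlies the construction of non-colliding Brownian motions as Doob transforms \cite{Gr}. The relation $\mathcal LP=-GP$ is a kernel function identity of the kind studied in \cite{HL}, and for $\beta=\infty$ it amounts to the inverse heat equations of \cite{V}. Obtaining polynomial martingales by exponentiating a generator is also standard; see \cite{RV} for Dunkl processes.

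Section 2 contains two lemmas valid for both root systems, followed by the results for type A. Type B is treated in Section 3.

Our only probabilistic input is Dynkin's formula, which we now recall. Martingales may be taken with respect to any filtration for which $\tilde X$ is Markov with its given semigroup, for instance that of a driving Brownian motion.

\begin{theorem}[Dynkin's formula]\label{dynkin}
Let $\beta\in\,]0,\infty]$, $\nu\ge0$, $\tilde X_0=x_0\in C_N$, and $\tau_n:=\inf\{t\ge0:\|\tilde X_t\|\ge n\}$. If the polynomial $f(x,t)$ is $W$-invariant in $x$, then
$$\Bigl(f(\tilde X_{t\wedge\tau_n},t\wedge\tau_n)
-\int_0^{t\wedge\tau_n}(\partial_t f+\mathcal Lf)(\tilde X_s,s)\,ds\Bigr)_{t\ge0}$$
is a martingale for each $n\in\mathbb N$.
\end{theorem}

For $\beta<\infty$ this is the general formula for Feller processes \cite[Section III.10]{RW}, applied to $(\tilde X_t,t)$ after multiplying $f$ by smooth cut-off functions of $\|x\|$ and $t$. For $\beta=\infty$ it is the chain rule on $]0,t]$ together with continuity at $0$.

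\section{Processes of type A}

The first lemma takes care of the interaction between the particles, for both root systems at once.

\begin{lemma}\label{vandermonde}
For $r\in\{1,2\}$ and $x$ in the interior of $C_N$,
$$\langle\nabla\ln V_N,\nabla P\rangle=-\tfrac12\,(\Delta+\partial_y^2)P .$$
\end{lemma}

\begin{proof}
The Laplacian commutes with permutations and sign changes of the coordinates. Hence $\Delta V_N$ is, like $V_N$, an antisymmetric polynomial in $x_1^r,\dots,x_N^r$, and so it is divisible by $V_N$. As its degree is smaller, $\Delta V_N=0$. The same holds in $N+1$ variables, so \eqref{quotient} gives
$$0=(\Delta+\partial_y^2)(PV_N)=V_N\,(\Delta+\partial_y^2)P+2\langle\nabla V_N,\nabla P\rangle .$$
Now divide by $2V_N$.
\end{proof}

The second lemma, again for both root systems, is a routine localization.

\begin{lemma}\label{exponential}
Let $\beta\in\,]0,\infty]$, $\nu\ge0$, and $\tilde X_0=x_0\in C_N$. Suppose that $\mathcal LP=-GP$ for a linear operator $G$ on $\mathbb R[y^r]$ which lowers the degree. Then each coefficient of $(e^{tG}P)(\tilde X_t,y)$, as a polynomial in $y$, is a martingale, and
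\begin{equation}\label{expectation}
\mathbb E\bigl(P(\tilde X_t,y)\bigr)=e^{-tG}P(x_0,y)\qquad(t\ge0).
\end{equation}
\end{lemma}

\begin{proof}
The exponential series terminates, so $e^{tG}P$ is a polynomial in $x,y,t$, and it is $W$-invariant in $x$. Since $\mathcal L$ and $G$ act on different variables,
$$(\partial_t+\mathcal L)\,e^{tG}P=e^{tG}(GP+\mathcal LP)=0 .$$
Thus, for each coefficient $f(x,t)$ of $e^{tG}P$, the process $M_t^n:=f(\tilde X_{t\wedge\tau_n},t\wedge\tau_n)$ is a martingale by Theorem \ref{dynkin}.

To remove the stopping, note that $\langle b(x),x\rangle$ is a nonnegative constant, because $V_N$ is homogeneous. Therefore $\mathcal L\|x\|^{2m}=c_m\|x\|^{2m-2}$ for $m\ge1$, with constants $c_m\ge0$, and Theorem \ref{dynkin} gives
$$\mathbb E\|\tilde X_{t\wedge\tau_n}\|^{2m}\le\|x_0\|^{2m}
+c_m\int_0^t\mathbb E\|\tilde X_{s\wedge\tau_n}\|^{2m-2}\,ds .$$
By induction on $m$, the left side is bounded by a polynomial in $t$ which does not depend on $n$. For fixed $t$, the sequence $(M_t^n)_n$ is thus bounded in $L^2$. As $\tau_n\to\infty$, it converges to $f(\tilde X_t,t)$ almost surely, and hence in $L^1$. So $f(\tilde X_t,t)$ is a martingale.

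Taking expectations, we obtain $e^{tG}\,\mathbb E(P(\tilde X_t,y))=P(x_0,y)$. Applying $e^{-tG}$ gives \eqref{expectation}.
\end{proof}

For the rest of this section the root system is $A_{N-1}$, so that $r=1$.

\begin{proposition}\label{martingale-A}
Let $\beta\in\,]0,\infty]$ and $\tilde X_0=x_0\in C_N^A$. For $k=1,\dots,N$,
\begin{equation}\label{mart-A}
\Biggl(\sum_{l=0}^{\lfloor k/2\rfloor}\frac{(N-k+2l)!}{2^l\,l!\,(N-k)!}\;t^l\,e_{k-2l}(\tilde X_t)\Biggr)_{t\ge0}
\end{equation}
is a martingale.
\end{proposition}

\begin{proof}
As $P$ is affine in each $x_i$, we have $\Delta P=0$. By \eqref{generator} and Lemma \ref{vandermonde},
$$\mathcal LP=-GP\qquad\text{with}\qquad G:=\tfrac12\partial_y^2 .$$
For this operator,
\begin{equation}\label{exp-A}
e^{tG}y^n=\sum_{l=0}^{\lfloor n/2\rfloor}\frac{n!}{2^l\,l!\,(n-2l)!}\;t^l\,y^{n-2l}.
\end{equation}
Insert this into \eqref{charpol}. The power $y^{N-k}$ arises from the terms with $j=k-2l$ and $n=N-k+2l$, so its coefficient in $(e^{tG}P)(\tilde X_t,y)$ is $(-1)^k$ times \eqref{mart-A}. Lemma \ref{exponential} completes the proof.
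\end{proof}

The expectations can now be read off. The Hermite polynomials are normalized as in \cite{S}:
\begin{equation}\label{hermite}
H_N(u)=\sum_{l=0}^{\lfloor N/2\rfloor}\frac{(-1)^l\,N!}{l!\,(N-2l)!}\,(2u)^{N-2l}.
\end{equation}

\begin{corollary}\label{cor-A}
\begin{enumerate}
\item For $\beta\in\,]0,\infty]$, $\tilde X_0=x_0\in C_N^A$, and $t\ge0$,
$$\mathbb E\Bigl(\prod_{i=1}^N(y-\tilde X_{t,i})\Bigr)=e^{-t\partial_y^2/2}\prod_{i=1}^N(y-x_{0,i}).$$
In particular, for fixed $x_0$, $t$, and $k$, the value of $\mathbb E(e_k(\tilde X_t))$ is the same for all $\beta$.
\item For $\beta\in\,]0,\infty[$, $X_0=0$, $t>0$, and $y\in\mathbb R$,
\begin{equation}\label{char-A}
\mathbb E\Bigl(\prod_{i=1}^N(y-X_{t,i})\Bigr)=(\beta t/2)^{N/2}\,H_N\bigl(y/\sqrt{2\beta t}\bigr).
\end{equation}
Equivalently, $\mathbb E(e_k(X_t))=0$ for odd $k$, and
\begin{equation}\label{coeff-A}
\mathbb E\bigl(e_{2l}(X_t)\bigr)=(-\beta t/2)^l\,\frac{N!}{l!\,(N-2l)!}\qquad(0\le2l\le N).
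\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) is \eqref{expectation}. For $x_0=0$, its right side is \eqref{exp-A} with $n=N$ and with $-t$ in place of $t$. As $e_k(X_t)=\beta^{k/2}e_k(\tilde X_t)$, this gives the stated values of $\mathbb E(e_k(X_t))$. By \eqref{charpol} and \eqref{hermite}, they are equivalent to \eqref{char-A}.
\end{proof}

\begin{remark}
The sign $(-1)^l$ in \eqref{coeff-A} is missing from formula (2.13) in the August 2019 version of \cite{KVW}. It is forced by \eqref{char-A}; for instance, $\mathbb E(X_{t,1}X_{t,2})=-\beta t$ when $N=2$.
\end{remark}

\begin{remark}
Let $z\in C_N^A$ be the vector of zeros of $H_N$, and let $c\ge0$. By \eqref{exp-A} and \eqref{hermite}, $P(cz,y)=e^{-c^2G/2}y^N$. If $\tilde X_0=cz$ and $\beta<\infty$, Corollary \ref{cor-A}(1) therefore gives \eqref{char-A} with $t+c^2/2$ in place of $t$ on the right side; compare \cite[Remark 2.8]{KVW}. For $\beta=\infty$ it shows that any solution of the ODE with start in $cz$ equals $\sqrt{2t+c^2}\,z$. The form of this solution, which is an input in \cite{KVW}, is a consequence here.
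\end{remark}

\begin{remark}
Let $(B_t)_{t\ge0}$ be a standard Brownian motion on $\mathbb R$, independent of $\tilde X$. Since $e^{tG}p(y)=\mathbb E(p(y+B_t))$ for polynomials $p$, Corollary \ref{cor-A}(1) can be rewritten as
$$\mathbb E\Bigl(\prod_{i=1}^N(y+B_t-\tilde X_{t,i})\Bigr)=\prod_{i=1}^N(y-x_{0,i}).$$
This is Theorem 2.17 of \cite{V}.
\end{remark}

\section{Processes of type B}

We turn to the root system $B_N$, so that $r=2$ and $P(x,y)=\prod_i(y^2-x_i^2)$. We write $(u)_l=u(u+1)\cdots(u+l-1)$, with $(u)_0=1$, and put
$$a:=\nu+\frac1{2\beta},\qquad G:=\frac12\,\partial_y^2+\frac{a-1/2}{y}\,\partial_y .$$
Then $Gy^{2n}=2n(n-1+a)\,y^{2n-2}$. Hence $G$ lowers the degree on $\mathbb R[y^2]$, and
\begin{equation}\label{exp-B}
e^{tG}y^{2n}=\sum_{l=0}^n(2t)^l\binom nl(n-l+a)_l\;y^{2(n-l)} .
\end{equation}

\begin{proposition}\label{martingale-B}
Let $\nu\ge0$, $\beta\in\,]0,\infty]$, and $\tilde X_0=x_0\in C_N^B$. For $k=1,\dots,N$,
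\begin{equation}\label{mart-B}
\Biggl(\sum_{l=0}^k(-2t)^l\binom{N-k+l}{l}(N-k+a)_l\;e_{k-l}(\tilde X_t^2)\Biggr)_{t\ge0}
\end{equation}
is a martingale.
\end{proposition}

\begin{proof}
Both $\partial_i^2$ and $x_i^{-1}\partial_i$ replace the factor $y^2-x_i^2$ of $P$ by $-2$, while $y^{-1}\partial_y$ replaces each factor in turn by $2$. Thus
$$\Delta P=\sum_{i=1}^N x_i^{-1}\partial_iP=-y^{-1}\partial_yP ,$$
and \eqref{generator} and Lemma \ref{vandermonde} give
$$\mathcal LP=\Bigl(\frac1{2\beta}+\nu-\frac12\Bigr)\Delta P-\frac12\,\partial_y^2P=-GP .$$
Insert \eqref{exp-B} into \eqref{charpol}. The power $y^{2(N-k)}$ arises from the terms with $j=k-l$ and $n=N-k+l$, so its coefficient in $(e^{tG}P)(\tilde X_t,y)$ is $(-1)^k$ times \eqref{mart-B}. Lemma \ref{exponential} completes the proof.
\end{proof}

The Laguerre polynomials are again normalized as in \cite{S}:
\begin{equation}\label{laguerre}
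L_N^{(\alpha)}(u)=\sum_{k=0}^N\binom{N+\alpha}{k}\frac{(-u)^{N-k}}{(N-k)!}.
\end{equation}

\begin{corollary}\label{cor-B}
Let $\nu\ge0$ and $a=\nu+1/(2\beta)$.
\begin{enumerate}
\item For $\beta\in\,]0,\infty]$, $\tilde X_0=x_0\in C_N^B$, and $t\ge0$,
$$\mathbb E\Bigl(\prod_{i=1}^N(y^2-\tilde X_{t,i}^2)\Bigr)=e^{-tG}\prod_{i=1}^N(y^2-x_{0,i}^2).$$
In particular, for fixed $x_0$, $t$, and $k$, the parameters $\nu,\beta$ enter $\mathbb E(e_k(\tilde X_t^2))$ only through $a$.
\item For $\beta\in\,]0,\infty[$, $X_0=0$, $t>0$, and $u\in\mathbb R$,
\begin{equation}\label{char-B}
\mathbb E\Bigl(\prod_{i=1}^N(u-X_{t,i}^2)\Bigr)=(-2\beta t)^N\,N!\;L_N^{(a-1)}\bigl(u/(2\beta t)\bigr).
\end{equation}
Equivalently,
\begin{equation}\label{coeff-B}
\mathbb E\bigl(e_k(X_t^2)\bigr)=(2\beta t)^k\,\frac{N!}{(N-k)!}\binom{N+a-1}{k}\qquad(k=0,\dots,N).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
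Part (1) is \eqref{expectation}. For $x_0=0$, its right side is \eqref{exp-B} with $n=N$ and with $-t$ in place of $t$. Hence
$$\mathbb E\bigl(e_k(\tilde X_t^2)\bigr)=(2t)^k\binom Nk(N-k+a)_k .$$
This is \eqref{coeff-B}, because $e_k(X_t^2)=\beta^ke_k(\tilde X_t^2)$ and $(N-k+a)_k=k!\binom{N+a-1}{k}$. By \eqref{charpol} and \eqref{laguerre}, it is equivalent to \eqref{char-B}.
\end{proof}

\begin{remark}
The left sides of \eqref{char-A} and \eqref{char-B} are integrals over $C_N$ against the normalized densities \eqref{density}. Written in this way, they are the integral formulas in Corollaries 2.6 and 3.7 of \cite{KVW}.
\end{remark}

\begin{remark}
The Bessel process of type $D_N$ with multiplicity $\beta>0$ has the same drift as that of type $B_N$ with $\nu=0$, and its Weyl group is contained in that of $B_N$. Theorem \ref{dynkin} therefore applies to every polynomial used above. Proposition \ref{martingale-B} and Corollary \ref{cor-B} hold for this process with $a=1/(2\beta)$, by the same proofs.
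\end{remark}

\begin{thebibliography}{KVW}

\bibitem[A]{A} K. Aomoto, Jacobi polynomials associated with Selberg integrals. \emph{SIAM J. Math. Anal.} 18 (1987), 545--549.

\bibitem[CGY]{CGY} O. Chybiryakov, L. Gallardo, M. Yor, Dunkl processes and their radial parts relative to a root system. In: P. Graczyk et al. (eds.), \emph{Harmonic and Stochastic Analysis of Dunkl Processes}. Hermann, Paris, 2008.

\bibitem[De]{De} P. Desrosiers, Duality in random matrix ensembles for all $\beta$. \emph{Nuclear Phys. B} 817 (2009), 224--251; arXiv:0801.3438.

\bibitem[DG]{DG} P. Diaconis, A. Gamburd, Random matrices, magic squares and matching polynomials. \emph{Electron. J. Combin.} 11 (2004/06), no. 2, Research Paper 2.

\bibitem[DE]{DE} I. Dumitriu, A. Edelman, Matrix models for beta ensembles. \emph{J. Math. Phys.} 43 (2002), 5830--5847.

\bibitem[F]{F} P.J. Forrester, The averaged characteristic polynomial for the Gaussian and chiral Gaussian ensembles with a source. arXiv:1203.5838.

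\bibitem[FG]{FG} P.J. Forrester, A. Gamburd, Counting formulas associated with some random matrix averages. \emph{J. Combin. Theory Ser. A} 113 (2006), 934--951.

\bibitem[Gr]{Gr} D.J. Grabiner, Brownian motion in a Weyl chamber, non-colliding particles, and random matrices. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35 (1999), 177--204.

\bibitem[HL]{HL} M. Halln\"as, E. Langmann, A unified construction of generalised classical polynomials associated with operators of Calogero--Sutherland type. arXiv:math-ph/0703090.

\bibitem[KVW]{KVW} M. Kornyik, M. Voit, J.H.C. Woerner, Some martingales associated with multivariate Bessel processes. arXiv:1908.11189. Numbering refers to the version of August 2019.

\bibitem[RW]{RW} L.C.G. Rogers, D. Williams, \emph{Diffusions, Markov Processes and Martingales, Vol. 1: Foundations}. Cambridge University Press, 2000.

\bibitem[R]{R} M. R\"osler, Generalized Hermite polynomials and the heat equation for Dunkl operators. \emph{Comm. Math. Phys.} 192 (1998), 519--542.

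\bibitem[RV]{RV} M. R\"osler, M. Voit, Markov processes related with Dunkl operators. \emph{Adv. Appl. Math.} 21 (1998), 575--643.

\bibitem[S]{S} G. Szeg\H{o}, \emph{Orthogonal Polynomials}. American Mathematical Society Colloquium Publications, 1939.

\bibitem[V]{V} M. Voit, On the differential equations of frozen Calogero--Moser--Sutherland particle models. arXiv:2312.02685. Numbering refers to the version of December 2023.

\end{thebibliography}

\end{document}
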